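# Note on the number of negative eigenvalues in the Gromov–Wasserstein problem between curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix of the quadratic program defining the $p$-Gromov–Wasserstein distance is known to have a negative eigenvalue for every input. We determine how many it has for samples from curves with the arc length distance, for every $p\ge1$. The answer has four phases, which repeat in $p$ with period 4. For two random $n$-point samples, the count in the first period is $n^2-O(n)$ for $p\in[1,2]$, $n^2-\Theta(n^{4/3})$ for $p\in(2,3)$, $\Theta(n)$ for $p\in[3,4]$, and $\Theta(n^{1+1/p})$ for $p\in(4,5)$. We also prove that every input of this kind has at least $n-1$ independent feasible directions of negative curvature, and that this bound is attained for $3<p<5$.

---

The Gromov–Wasserstein (GW) distance [1] compares two metric measure spaces by searching for the coupling that least distorts pairwise distances. It uses only distances within each space, so the objects need no common coordinates. One application is to time series [2], where each trajectory carries its arc length distance.

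For spaces with $m$ and $n$ points, the $p$-GW distance is given by a quadratic program with an $mn\times mn$ matrix $\Gamma_p$. Kravtsova [3, Theorem 4] proved that $\Gamma_p$ always has a negative eigenvalue. She also counted these eigenvalues numerically for two curves with the arc length distance, and observed roughly linear growth in $n$ for $p=1$ and fixed $m$ [3, Example 6(b)]. The general problem has since been proved NP-hard [4, 5]. The count remains a basic measure of its non-convexity. For instance, the outer minimization in the variational formula of [6, Theorem 1] needs one variable for each negative eigenvalue.

The count is understood for $p=2$. There the quadratic form on feasible directions is a tensor product, and the problem is concave for spaces of negative type [7, 8]; see [9] for a characterization covering all separable losses. For other exponents we know of no bound beyond that of [3]. This is so even on the real line, where sorting need not give an optimal matching [10]. The closest results concern one variable: the inertia of $[\,|x_i-x_k|^p\,]$ is studied in [11, 12], and that of $[(x_i+x_k)^p]$ in [13].

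We show that, on curves, the GW form is a combination of two nonnegative forms with coefficients $-\sin(\pi p/2)$ and $\cos(\pi p/2)$, once $O(m+n)$ linear conditions are imposed. When the coefficients have the same sign, this determines almost the whole inertia. When they have opposite signs, the two forms compete, and close pairs of sample points decide the outcome. The one-variable integral representations that we use are classical, as is the practice of testing such forms against localized functions [11, 14].

Definition 1 and Remark 2 fix notation, and Example 3 shows a change of sign on three points. Theorem 4 (main result) gives the count for random samples, and Theorem 5 gives bounds for every input. Their proofs use Lemmas 6–9. Remark 10 and Example 11 contain consequences.

**Definition 1 (GW matrix and its negative index).** Let $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_n\}$ be metric spaces with $m,n\ge2$, and let $p\ge1$. Put
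$$(\Gamma_p)_{ij,kl}=|d_X(x_i,x_k)-d_Y(y_j,y_l)|^p,\qquad Q(\xi)=\xi'\Gamma_p\xi .$$
The GW program minimizes $Q$ over the couplings of two fully supported probability measures. Let $N$ be the number of negative eigenvalues of $\Gamma_p$. Let $N^\circ$ be the number of negative eigenvalues of $Q$ restricted to the feasible directions, that is, to arrays $\xi$ with zero row and column sums.

**Remark 2.** We use the following observations throughout.

1. Convexity on the set of couplings is governed by $N^\circ$. By interlacing, $N^\circ\le N\le N^\circ+m+n-1$.

2. A curve with the arc length distance is isometric to an interval. We therefore take $x_1<\dots<x_m$ and $y_1<\dots<y_n$ in $\mathbb R$, and view $\xi$ as a signed measure on $X\times Y$. Write
$$\hat\xi(s,t)=\sum_{i,j}\xi_{ij}e^{\mathrm i(sx_i+ty_j)},\qquad [f(a,b)]=\sum_{i,j,k,l}f(x_i-x_k,\,y_j-y_l)\,\xi_{ij}\xi_{kl}.$$
Thus $Q(\xi)=\big[\,\big||a|-|b|\big|^p\big]$.

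3. A measure has *$r$ vanishing moments* if it annihilates the polynomials of degree less than $r$. Let $V_r$ be the tensor product of the spaces of such measures on $X$ and on $Y$. Then $V_1$ is the space of feasible directions, and $V_r\subseteq V_1$ has dimension $(m-r)_+(n-r)_+\ge mn-r(m+n)$. **From now on, $r=\lceil p/2\rceil$.**

**Example 3.** Let $X=Y=\{0,1,2\}$ and $\xi=(1,-2,1)\otimes(1,-2,1)$. Direct computation gives $Q(\xi)=24\cdot2^p-128$. This feasible direction has negative curvature for $p\in[1,2]$ and positive curvature for $p\in[3,4]$.

For large samples, almost all eigenvalues change sign in this way, and they keep doing so as $p$ grows.

**Theorem 4 (Negative eigenvalues for random samples from curves).** Fix $p\ge1$ and two probability densities on $\mathbb R$, each bounded, compactly supported, and bounded away from zero on some interval. Let $X$ and $Y$ be independent i.i.d. samples of size $n$ from them. Put
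$$\gamma=1+\frac1{\max(3,p)},\qquad L_n=\begin{cases}1,&p<5,\\ \log n,&p\ge5.\end{cases}$$
For every $\varepsilon>0$ there are $c,C>0$ such that, for all large $n$, the following holds with probability at least $1-\varepsilon$.

| $p$ modulo 4 | Number $N$ of negative eigenvalues |
|---|---|
| $[1,2]$ | $n^2-N\le Cn$ |
| $(2,3)$ | $cn^\gamma\le n^2-N\le Cn^\gamma L_n$ |
| $[3,4]$ | $n-1\le N\le Cn$ |
| $(4,5)$ | $cn^\gamma\le N\le Cn^\gamma L_n$ |

The same bounds hold for $N^\circ$.

The first and third rows follow from a deterministic statement.

**Theorem 5 (Bounds for every input).** Let $X,Y\subset\mathbb R$ have $m,n\ge2$ points.

- **(a)** For every $p\ge1$ we have $N^\circ\ge\min(m,n)-1$. For $3<p<5$, equality is attained for every $m$ and $n$.
- **(b)** If $p\in[1,2]$ modulo 4, then $Q\le0$ on $V_r$. If in addition $p\not\equiv1\pmod 4$, or the sums $x_i+y_j$ are distinct, then $N^\circ\ge(m-r)_+(n-r)_+$.
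- **(c)** If $p\in[3,4]$ modulo 4, then $Q\ge0$ on $V_r$, so $N\le r(m+n)$.

We write $p!$ for Euler's gamma function at $p+1$. Recall the classical formula (see [14, Chapter 8]): if a finitely supported measure $u$ on $\mathbb R$ has $k$ vanishing moments and $0<p<2k$, then
$$\iint|x-x'|^p\,du(x)\,du(x')=-\frac{p!}{\pi}\sin\frac{\pi p}2\int_{\mathbb R}\frac{|\hat u(t)|^2}{|t|^{1+p}}\,dt.\tag{1}$$

**Lemma 6 (Decomposition of the GW form).** For $\xi\in V_r$,
$$Q(\xi)=-\frac{p!}{\pi}\sin\frac{\pi p}2\;A(\xi)+\frac{p!}{\pi^2}\cos\frac{\pi p}2\;B(\xi),\tag{2}$$
where
$$A(\xi)=\int_{\mathbb R}\frac{|\hat\xi(t,t)|^2+|\hat\xi(t,-t)|^2}{|t|^{1+p}}\,dt,\qquad B(\xi)=\iint_{\mathbb R^2}|\hat\xi(s,t)|^2\,\frac{|s|^{-p}-|t|^{-p}}{t^2-s^2}\,ds\,dt.$$
On $V_r$, the form $A$ is positive semidefinite and $B$ is positive definite.

*Proof.* The numbers $|a+b|$ and $|a-b|$ are $\big||a|-|b|\big|$ and $|a|+|b|$ in some order. Hence
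$$Q(\xi)=[\,|a+b|^p]+[\,|a-b|^p]-[(|a|+|b|)^p].$$
For $\xi\in V_r$ we have
$$|\hat\xi(s,t)|\le C_\xi\min(1,|s|)^r\min(1,|t|)^r.\tag{3}$$
The images of $\xi$ under $(x,y)\mapsto x\pm y$ have Fourier transforms $\hat\xi(t,\pm t)$, so they have $2r$ vanishing moments. By (1), the first two brackets give the first term of (2).

For the third bracket, keep $r$ and $\xi$ fixed and let $p$ vary. Denote the weight in $B$ by $W_p(s,t)$. For $0<p<1$ we have the standard integrals
$$z^p=\frac{p!\sin\pi p}{\pi}\int_0^\infty\frac{1-e^{-\lambda z}}{\lambda^{1+p}}\,d\lambda,\qquad e^{-\lambda|a|}=\frac1\pi\int_{\mathbb R}\frac{\lambda e^{\mathrm isa}}{\lambda^2+s^2}\,ds,$$
$$\int_0^\infty\frac{\lambda^{1-p}\,d\lambda}{(\lambda^2+s^2)(\lambda^2+t^2)}=\frac{\pi\,W_p(s,t)}{2\sin(\pi p/2)}.$$
Since $[1]=0$, these and Tonelli's theorem give
$$-[(|a|+|b|)^p]=\frac{p!}{\pi^2}\cos\frac{\pi p}2\iint|\hat\xi|^2\,W_p.\tag{4}$$

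For real $p>0$ and $|s|<|t|$,
$$W_p(s,t)=|s|^{-p}t^{-2}\,\frac{1-|s/t|^p}{1-|s/t|^2},\tag{5}$$
and the last fraction lies between $1$ and $p/2$. By (3), the integral in (4) therefore converges for $0<p<2r+1$. The representation
$$W_p(s,t)=\frac p2\int_0^1\big(\tau s^2+(1-\tau)t^2\big)^{-p/2-1}d\tau$$
gives $|W_p|\le(|p|/\operatorname{Re}p)\,W_{\operatorname{Re}p}$ for complex $p$. Both sides of (4) are thus analytic in the strip $0<\operatorname{Re}p<2r+1$, and (4) holds throughout it. Finally, $W_p>0$ for real $p>0$, so $B$ is positive definite. ∎

*Proof of Theorem 5.* Parts (b) and (c) follow from the signs in (2). In (b), the coefficient of $B$ is nonzero unless $p\equiv1\pmod4$. In that case the coefficient of $A$ is nonzero, and $A$ is positive definite if $x+y$ is injective on $X\times Y$.

For (a), after exchanging, translating and jointly rescaling the spaces, assume that $X\subset[0,1]$ and $\operatorname{diam}Y=1$. Let $v=\delta_{y_1}-\delta_{y_n}$, and let $u$ be a measure on $X$ of total mass zero. Then
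$$Q(u\otimes v)=-2\sum_{i,k}u_iu_k\,\varphi(x_i-x_k),\qquad\varphi(a)=(1-|a|)^p-|a|^p.$$
The cosine coefficients of $\varphi$ on $[-1,1]$ are positive multiples of
$$(1-(-1)^k)\int_0^1(1-a)^p\cos(\pi ka)\,da.$$
For odd $k$ the integral is positive. It equals $2/(\pi k)^2$ if $p=1$, and for $p>1$ two integrations by parts turn it into
$$\frac{p(p-1)}{(\pi k)^2}\int_0^1(1-a)^{p-2}(1-\cos\pi ka)\,da.$$
So $Q(u\otimes v)\le0$, with equality only if $\hat u(\pi k)=0$ for all odd $k$. In that case $u$, viewed on $\mathbb R/2\mathbb Z$, is invariant under translation by 1. It is then a multiple of $\delta_0+\delta_1$, and hence zero. This proves the lower bound.

For equality, let $3<p<5$ and $m\le n$, and replace $X$ by $\eta X$. On $V_1$,
$$Q(\xi)=-p\eta\,[\,|a|\,|b|^{p-1}]+O(\eta^2)\|\xi\|^2\qquad(\eta\downarrow0).$$
By (1), the kernel $-|a|$ is positive definite on measures of mass zero. The kernel $|b|^{p-1}$ is positive definite on measures with two vanishing moments, and is negative on $\delta_{y_1}-\delta_{y_2}$. On measures of mass zero it is therefore nondegenerate, with exactly one negative eigenvalue. The tensor product is nondegenerate with $m-1$ negative eigenvalues, so $N^\circ=m-1$ for small $\eta$. ∎

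It remains to treat the second and fourth rows of Theorem 4. **Until the end of its proof, assume that $2r-2<p<2r-1$ with $r\ge2$.** We may also assume that both densities are supported in $[0,1]$. Unless indicated otherwise, constants depend only on $p$ and the densities.

For a function or measure $f$, put $\|f\|_\theta^2=\int|\hat f(t)|^2|t|^{2\theta}dt$. Since $p>2$, formula (5) gives $W_p\asymp s^{-2}|t|^{-p}+|s|^{-p}t^{-2}$. As quadratic forms on $V_r$, therefore,
$$B\;\asymp\;\|\cdot\|_{-1}^2\otimes\|\cdot\|_{-p/2}^2+\|\cdot\|_{-p/2}^2\otimes\|\cdot\|_{-1}^2.\tag{6}$$
Tensor products preserve inequalities between positive semidefinite forms, so we can estimate $B$ one variable at a time. We need the following standard fact.

**Lemma 7 (Bounded overlap).** Let $\theta\ge0$. Suppose that finitely many functions $f_i\in H^\theta(\mathbb R)$ vanish outside open intervals $I_i$, and that no point lies in more than $D$ of these intervals. Then $\|\sum f_i\|_\theta^2\le2D\sum\|f_i\|_\theta^2$.

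*Proof.* Let $l=\lfloor\theta\rfloor$. Up to a constant factor, $\|f\|_\theta^2$ equals $\int|f^{(l)}|^2$ if $\theta=l$, and otherwise equals
$$\iint\frac{|f^{(l)}(x)-f^{(l)}(y)|^2}{|x-y|^{1+2(\theta-l)}}\,dx\,dy.$$
For $f=\sum f_i$, at most $2D$ summands contribute to either integrand at almost every point. Apply the Cauchy–Schwarz inequality. ∎

Put $q=r-2$. For $1\le i<n$ and $1\le l\le q+1$, let $d_{i,l}$ be the least diameter of $l+1$ consecutive points of $X$ that include $x_i$ and $x_{i+1}$. It is nondecreasing in $l$. Define
$$g_i=d_{i,1},\qquad\rho_i=d_{i,q+1},\qquad\Lambda_i=\prod_{l=1}^q\frac{\rho_i}{d_{i,l}},\qquad w_i=g_i^{-1/2}\rho_i^{(1-p)/2}\Lambda_i,$$
$$S_X(t)=\sum_{i<n}\min(1,|t|g_i)^2\,w_i.$$
Define $\tilde g_j$, $\tilde w_j$ and $S_Y$ from $Y$ in the same way.

**Lemma 8 (Control of one Fourier coefficient).** For $\xi\in V_r$ and real $t$,
$$|\hat\xi(t,\pm t)|^2\le C\,S_X(t)\,S_Y(t)\,B(\xi).$$

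*Proof.* Let $I_i$ be the open interval of length $\rho_i$ centered at $(x_i+x_{i+1})/2$. By the definition of $\rho_i$, it contains at most $q+1$ points of $X$. Thus $I_i$ and $I_j$ are disjoint when $|i-j|>2q+2$.

We first construct a smooth function $\psi_i$ such that

- $\psi_i(x_k)=0$ for $k\le i$, and $\psi_i(x_k)=1$ for $k>i$;
- $\psi_i'$ vanishes outside $I_i$;
- $|\psi_i^{(l)}|\le C_l\Lambda_i\rho_i^{-l}$ for all $l$.

If $g_i\ge\rho_i/2$, a smooth step across $(x_i,x_{i+1})$ suffices. Otherwise, let $P$ be the polynomial of least degree interpolating the prescribed values on $X\cap I_i$. A divided difference of order $l\ge1$ on consecutive points vanishes unless these points include $x_i$ and $x_{i+1}$. By induction, its absolute value is at most $2^l/(d_{i,1}\cdots d_{i,l})$. Newton's formula now gives $|P^{(l)}|\le C_l\Lambda_i\rho_i^{-l}$ on $I_i$. Each outer quarter of $I_i$ contains an open interval of length $\rho_i/(4q+8)$ free of points of $X$. Using smooth cutoffs, pass from $0$ to $P$ in the left one and from $P$ to $1$ in the right one. This defines $\psi_i$. By scaling,
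$$\|\psi_i'\|_{p/2-1}^2\le C\Lambda_i^2\rho_i^{1-p}=Cg_iw_i^2.$$

Let $u$ be a measure on $X$ with $r$ vanishing moments. Put $F(x)=u((-\infty,x])$ and $F_i=F(x_i)$. Then
$$\|u\|_{-1}^2=2\pi\sum_i g_iF_i^2,\qquad F_i=\int F\psi_i'.$$
Since $\|F\|_{1-p/2}=\|u\|_{-p/2}$, Parseval's identity and Lemma 7 give, for all real $c_i$,
$$\Big|\sum_i c_iF_i\Big|^2\le C\|u\|_{-p/2}^2\sum_i c_i^2g_iw_i^2.$$
Taking $c_i=F_i/(g_iw_i^2)$ yields $\|u\|_{-p/2}^2\ge c\sum_i F_i^2/(g_iw_i^2)$.

Now put $F_{ij}=\sum_{k\le i,\,l\le j}\xi_{kl}$. By (6) and the arithmetic–geometric mean inequality,
$$B(\xi)\ge c\sum_{i,j<n}F_{ij}^2\Big(\frac{g_i}{\tilde g_j\tilde w_j^2}+\frac{\tilde g_j}{g_iw_i^2}\Big)\ge2c\sum_{i,j<n}\frac{F_{ij}^2}{w_i\tilde w_j}.$$
Summation by parts gives
$$\hat\xi(s,t)=\sum_{i,j<n}F_{ij}\,(e^{\mathrm isx_i}-e^{\mathrm isx_{i+1}})(e^{\mathrm ity_j}-e^{\mathrm ity_{j+1}}).$$
The Cauchy–Schwarz inequality finishes the proof. ∎

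**Lemma 9 (Expected contribution of the gaps).** For $t\ge n\ge r+1$,
$$\mathbb E\,S_X(t)\le\begin{cases}Cn^2\,t^{p/2-1},&q=0,\\ Cn^{(p+1)/2}\,t^{1/2}(\log t)^{q-1},&q\ge1.\end{cases}$$

*Proof.* Classify the indices $i$ by the powers of two $a_1\le\dots\le a_{q+1}$ for which $a_l/2<d_{i,l}\le a_l$. For such an index, the $l$-th nearest neighbor of $x_i$ is within distance $a_l$ of it. The density is bounded, so a union bound over the choices of those neighbors with $a_l\le1/n$ shows that the expected size of the class is at most
$$Cn\prod_{l=1}^{q+1}\min(1,na_l).$$

All sums below run over powers of two. If $q=0$, then $w_i=g_i^{-p/2}$ and $2<p<3$, so
$$\mathbb E\,S_X(t)\le Cn^2\sum_a\min(1,ta)^2a^{1-p/2}\le Cn^2t^{p/2-1}.$$

If $q\ge1$, put $\kappa=(p-1)/2-q\in(1/2,1)$. Then $w_i\asymp a_1^{-3/2}(a_2\cdots a_q)^{-1}a_{q+1}^{-\kappa}$. The sum over $a_{q+1}$ contributes at most
$$\sum_a a^{-\kappa}\min(1,na)\le Cn^\kappa.$$
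For each $2\le l\le q$, the sum over $a_l\ge a_1$ contributes at most $Cn(1+\log_+(1/a_1))$. The remaining sum over $a_1$ is at most
$$n\sum_a\min(1,ta)^2a^{-1/2}\big(1+\log_+(1/a)\big)^{q-1}\le Cn\,t^{1/2}(\log t)^{q-1}.$$
The total power of $n$ is $1+\kappa+q=(p+1)/2$. ∎

*Proof of Theorem 4.* The sums $x_i+y_j$ are almost surely distinct, so Theorem 5 gives the first and third rows for both $N$ and $N^\circ$. In the other rows it suffices to treat $N$, by Remark 2.

Let $\sigma$ be the sign of $\cos(\pi p/2)$. By (2), there are $\alpha,\beta>0$ with
$$\sigma Q=\beta B-\alpha A\quad\text{on }V_r.$$
Put $Z=n^2-N$ in the second row and $Z=N$ in the fourth. Then $Z$ is at most the codimension of any subspace of $\mathbb R^{n^2}$ on which $\sigma Q$ is positive definite. It is at least the dimension of any subspace on which $\sigma Q$ is negative definite.

*Upper bound.* Extend $|z|^p$ from $[-2,2]$ to an even $2\pi$-periodic function that is smooth away from $2\pi\mathbb Z$. Its only singularity is homogeneous of degree $p$, so its Fourier coefficients are $O(|t|^{-1-p})$. Expanding $[\,|a\pm b|^p]$ in this series and using (1), we get on $V_r$
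$$A(\xi)\le C\sum_{t=1}^\infty t^{-1-p}\big(|\hat\xi(t,t)|^2+|\hat\xi(t,-t)|^2\big).\tag{7}$$

Let $k=\lceil n^\gamma L_n\rceil$. Let $U\subseteq V_r$ be defined by the $4k$ real conditions $\hat\xi(t,\pm t)=0$ for $t=1,\dots,k$. Each form $|\hat\xi(t,\pm t)|^2$ has rank at most two. By (7) and Lemma 8, the trace of $A|_U$ with respect to the inner product $B$ is at most $CT$, where
$$T=\sum_{t>k}t^{-1-p}S_X(t)S_Y(t).$$
So at most $CT$ eigenvalues of $A|_U$ relative to $B$ reach $\beta/\alpha$. On the span of the other eigenvectors, $\sigma Q$ is positive definite. Hence
$$Z\le2rn+4k+CT.$$

By independence and Lemma 9,
$$\mathbb E\,T\le\begin{cases}Cn^4k^{-2},&q=0,\\ Cn^{p+1}k^{1-p}(\log k)^{2q-2},&q\ge1.\end{cases}$$
Both bounds are $O(k)$, since $q\le1$ when $p<5$ and $2q-2<p$ in general. Thus $\mathbb E Z\le Cn^\gamma L_n$, and Markov's inequality applies.

*Lower bound.* We superpose many small rectangles that have nearly the same image under $x+y$. Their contributions add up in amplitude for $A$, but only in square for $B$.

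Let $h=Kn^{-\gamma}$, where $K\ge1$ is a large constant chosen at the end. The constants below do not depend on $K$, provided that $n$ is large. We have
$$nh\to0,\qquad n^2h\to\infty,\qquad n^4h^3\ge K^3,\qquad n^{p+1}h^p\ge K^p.\tag{8}$$

*Step 1: close pairs.* Inside an interval where the first density is bounded below, take $\Theta(n)$ disjoint open windows of length $1/n$. Call a window *good* if it contains

- two sample points $z<\bar z$ with $h\le\bar z-z\le2h$, and
- $r$ sample points at mutual distances at least $1/(2rn)$.

With probability tending to one, the sample contains the first $\mathrm{Poisson}(n/2)$ terms of the underlying i.i.d. sequence. These terms form a Poisson process. For this process the windows are independent, and each is good with probability at least $cnh$, as one sees by requiring exactly $r+2$ suitably placed points. By Chebyshev's inequality, there are at least $M=\lfloor c_0n^2h\rfloor$ good windows with probability tending to one, for some constant $c_0>0$. The same holds for $Y$.

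Choose $M$ good windows for $X$, with pairs $z_i<\bar z_i$, by a rule depending only on $X$. Choose $M$ good windows for $Y$, with pairs $\zeta_j<\bar\zeta_j$.

In the $i$-th window for $X$, let $\ell_1,\dots,\ell_r$ be the Lagrange polynomials of the separated points $o_1,\dots,o_r$. Set
$$u_i=\delta_{\bar z_i}-\delta_{z_i}-\sum_{l=1}^r\big(\ell_l(\bar z_i)-\ell_l(z_i)\big)\delta_{o_l}.$$
This measure has $r$ vanishing moments. Since $|\ell_l'|\le Cn$ on the window, the correction sum has total variation $O(nh)$. Define $v_j$ on $Y$ in the same way.

*Step 2: an upper bound for $B$.* The first $r$ primitives of $u_i$ are supported in its window. The first has $L^1$ norm and squared $L^2$ norm $O(h)$. Consequently the $r$-th has $L^1$ norm $O(hn^{1-r})$, and
$$|\hat u_i(t)|\le C\min\big(1,\;h|t|,\;hn^{1-r}|t|^r\big).$$
Splitting the integral at $|t|=n$ and $|t|=1/h$ gives
$$\|u_i\|_{-p/2}^2\le C(h^2n^{3-p}+h^{p-1}).$$
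Also $\|u_i\|_{-1}^2\le Ch$. Apply Lemma 7 to the first primitives with $\theta=0$, and to the $r$-th primitives with $\theta=r-p/2$. Together with (6), this yields
$$B\Big(\sum_{i,j}c_{ij}\,u_i\otimes v_j\Big)\le C(h^3n^{3-p}+h^p)\sum_{i,j}c_{ij}^2.\tag{9}$$

*Step 3: many well-populated diagonal strips.* For an integer $k$, let $m_k$ count the pairs $(i,j)$ with $z_i+\zeta_j\in[kh,(k+1)h)$. At most $3/h$ of these counts are nonzero, and $\sum m_k=M^2$. Moreover, $\sum m_k^2$ is at most the number of quadruples $(i,j,i',j')$ with
$$|z_i+\zeta_j-z_{i'}-\zeta_{j'}|\le h.$$

At most $3M^2$ of these quadruples have $j=j'$. For the others, condition on $X$ and fix $i,i'$. The points $\zeta_j,\bar\zeta_j,\zeta_{j'},\bar\zeta_{j'}$ are four distinct sample points, and the first confines each of the other three to an interval of length $O(h)$. The expected number of such quadruples of sample points is $O(n^4h^3)=O(M^2h)$.

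For large $K$ we have $M^2h\ge1$ by (8). Markov's inequality therefore gives $\sum m_k^2\le C_\varepsilon M^4h$ outside an event of probability $\varepsilon/3$.

The counts smaller than $M^2h/6$ sum to at most $M^2/2$. By Cauchy–Schwarz, at least $c_\varepsilon/h$ indices satisfy
$$m_k\ge m_*:=\lceil M^2h/6\rceil\ge cn^4h^3.$$
Let $J$ consist of those in a most frequent residue class modulo 7. For $k\in J$, let $\xi_k\in V_r$ be the sum of $u_i\otimes v_j$ over exactly $m_*$ of the pairs counted by $m_k$.

*Step 4: a lower bound for $A$.* Fix a smooth $\phi$ that vanishes outside $(-1,6)$ and satisfies $\phi(z)=z^2$ on $[0,5]$. Put $\phi_l(z)=\phi(z/h-l)$ for $l\in J$. These functions are nonzero on disjoint intervals. Consider the matrix
$$G_{lk}=\int\phi_l(x+y)\,d\xi_k,\qquad l,k\in J.$$

For a pair $(i,j)$ used in $\xi_k$, all four atoms of $(\delta_{\bar z_i}-\delta_{z_i})\otimes(\delta_{\bar\zeta_j}-\delta_{\zeta_j})$ have $x+y\in[kh,(k+5)h]$. This measure contributes nothing to $G_{lk}$ for $l\ne k$. Its contribution to $G_{kk}$ is
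$$2(\bar z_i-z_i)(\bar\zeta_j-\zeta_j)/h^2\ge2.$$
Thus $G=G_0+R$, where $G_0$ is diagonal with entries at least $2m_*$, and $R$ comes from the correction sums. Each column of $R$ has $\ell^1$ norm at most $Cm_*nh$. Its squared Frobenius norm is therefore at most $|J|(Cm_*nh)^2$, so for large $n$ at most $|J|/2$ singular values of $R$ exceed $m_*$. It follows that $\|G\lambda\|\ge m_*\|\lambda\|$ for all $\lambda$ in a subspace of $\mathbb R^J$ of dimension at least $|J|/2$.

Take a nonzero $\lambda$ in that subspace, and put $\xi=\sum_k\lambda_k\xi_k$ and $e=G\lambda$. Parseval's identity and Lemma 7 give
$$\|e\|^2=\int\sum_le_l\phi_l(x+y)\,d\xi\le A(\xi)^{1/2}\Big\|\sum_le_l\phi_l\Big\|_{(p+1)/2}\le CA(\xi)^{1/2}h^{-p/2}\|e\|.$$
Hence $A(\xi)\ge ch^pm_*^2\|\lambda\|^2$, and in particular $\xi\ne0$. By (9) and (8),
$$\frac{A(\xi)}{B(\xi)}\ge\frac{c\,h^pm_*}{h^3n^{3-p}+h^p}\ge c\min(n^{p+1}h^p,\;n^4h^3)\ge cK^2.$$
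Choose $K$ so that $cK^2>\beta/\alpha$. Then $\sigma Q$ is negative definite on a subspace of dimension at least $|J|/2\ge c_\varepsilon n^\gamma/(14K)$. ∎

**Remark 10 (Exactness of the assignment relaxation).** In [3, Remark 5], the GW program is described as a relaxation of a quadratic assignment problem. By Theorem 5(b), its objective on curves is concave on the couplings for every $p\in[1,2]$. Some vertex of the coupling polytope is therefore optimal. For uniform measures with $m=n$, the vertices are rescaled permutation matrices, so the relaxation is exact. The passage from concavity to exactness is standard [7, 9]; Theorem 5 supplies the concavity for $1\le p<2$.

We finish by applying the results to three kinds of data.

**Example 11 (Three illustrations).**

**(a) The experiment of [3, Example 6(b)].** Take $p=1$ and $m=50$. Whenever the sums $x_i+y_j$ of arc length coordinates are distinct, Theorem 5(b) gives $N^\circ=49(n-1)$ and $49(n-1)\le N\le50n$. This accounts for the linear growth observed there. For $p\in[3,4]$, the same data satisfy $N\le2n+100$.

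**(b) Equally spaced points.** Let $X=Y=\{1,\dots,n\}$. Each of $x\pm y$ takes $2n-1$ values, so $A$ vanishes on a subspace of $V_r$ of codimension at most $4n-2$. In the second and fourth rows of Theorem 4 we then have $Z=O(n)$. The exponent $\gamma$ thus reflects the sampling as well as the curves.

**(c) Even exponents in higher dimension.** Let $p=2r$ and $X,Y\subset\mathbb R^d$, and define $V_r$ using polynomials in $d$ variables. Expand
$$(|a|-|b|)^p=\sum_{j=0}^p(-1)^j\binom pj|a|^j|b|^{p-j}.$$
The terms with even $j$ vanish on $V_r$, since one factor is a polynomial of degree less than $2r$. For odd $j$, the kernel $(-1)^{(j+1)/2}|a|^j$ is positive definite on finitely supported measures with $(j+1)/2$ vanishing moments [11; 14, Chapter 8]. Each remaining term therefore has sign $(-1)^r$, so $(-1)^rQ$ is positive definite on $V_r$. For all point clouds in $\mathbb R^d$, this gives $N=mn-O_{d,p}(m+n)$ when $p\equiv2\pmod4$, and $N=O_{d,p}(m+n)$ when $p\equiv0\pmod4$.

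We have not determined whether a logarithmic factor is needed in Theorem 4 for $p>6$, nor the count for exponents other than even integers when $d\ge2$.

## References

1. F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11 (2011), 417–487.
2. N. Kravtsova, R. L. McGee II, A. T. Dawes. Scalable Gromov–Wasserstein based comparison of biological time series. *Bull. Math. Biol.* 85 (2023), 77.
3. N. Kravtsova. Note on computational complexity of the Gromov–Wasserstein distance. arXiv:2408.06525.
4. J. Breitung, T. Gervens, J. Pörzgen. Graph distortion distances, Gromov–Hausdorff and the hardness of Gromov–Wasserstein. arXiv:2610.16926.
5. Y. S. Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov–Wasserstein problem. arXiv:2611.00479.
6. G. Rioux, J. Marks, R. Passeggeri, Z. Goldfeld. Discrete Gromov–Wasserstein duality: algorithms and isomorphism testing. arXiv:2609.03094.
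7. H. Maron, Y. Lipman. (Probably) concave graph matching. *NeurIPS*, 2018.
8. T. Séjourné, F.-X. Vialard, G. Peyré. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. *NeurIPS*, 2021.
9. T. Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov–Wasserstein optimal transport plans. arXiv:2602.16265.
10. R. Beinert, C. Heiss, G. Steidl. On assignment problems related to Gromov–Wasserstein distances on the real line. arXiv:2205.09006.
11. C. A. Micchelli. Interpolation of scattered data: distance matrices and conditionally positive definite functions. *Constr. Approx.* 2 (1986), 11–22.
12. N. Dyn, T. Goodman, C. A. Micchelli. Positive powers of the conditionally negative definite matrices. *Indag. Math.* 48 (1986), 163–178.
13. R. Bhatia, T. Jain. Inertia of the matrix $[(p_i+p_j)^r]$. *J. Spectr. Theory* 5 (2015), 71–87.
14. H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
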